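\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\begin{document}
\title{Approximate Feedback Nash Equilibria in Differential Games with Impulse Control: Verification, Existence and Nonexistence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider deterministic nonzero-sum differential games on a finite horizon in which Player 1 steers the state continuously and Player 2 makes it jump. Sadana, Reddy and Zaccour obtained a feedback Nash equilibrium from a regular solution, assumed to exist, of a Hamilton-Jacobi-Bellman equation coupled with quasi-variational inequalities. We give an integrated form of this system that needs no regularity and is necessary and sufficient for exact and approximate equilibrium. Our main result solves it from conditions on the data, in any dimension. Suppose that the data are bounded and suitably regular, that Player 1 is fully actuated with a ball of controls and a running cost convex in the control, and that Player 2's cost of moving the state between two points is Lipschitz and satisfies the triangle inequality. Then, for each $\eps>0$, some pair of pure memoryless strategies is an $\eps$-equilibrium of every subgame. One cannot take $\eps=0$. Nor can the Lipschitz condition be dropped: a scalar game with smooth bounded data and an open interval of controls has no feedback $1/4$-equilibrium. We apply the existence theorem to the scalar linear-quadratic game on bounded sets of initial states.
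\end{abstract}

\section{Introduction}

A firm adjusts its output all the time, while its regulator steps in rarely and pays a fixed cost for doing so. Such interactions lead to differential games in which one player has an ordinary control and the other has an impulse control. If both observe the current state, the natural solution is a feedback Nash equilibrium (FNE), that is, a pair of memoryless strategies that is an equilibrium from every initial time and state.

Sadana, Reddy and Zaccour \cite{SRZ} proved a verification theorem for these games. It starts from a regular solution of the Hamilton-Jacobi-Bellman (HJB) equation of Player 1, coupled with the quasi-variational inequalities (QVIs) of Player 2, and it produces an FNE. It does not say which games have such a solution, or which games have an equilibrium. The difficulty is that a player's cost usually jumps wherever her opponent is indifferent between two actions, and there is no noise to smooth these jumps.

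This paper addresses the existence question and makes three contributions. First, we give a verification theorem that is necessary as well as sufficient, allows discontinuous value functions, and covers $\eps$-equilibria (Theorem \ref{thm:verif}).

Second, and this is the main result, we show that its conditions can be met for every $\eps>0$, with $O(1/\eps)$ possible intervention dates (Theorem \ref{thm:exist}). The hypotheses concern only the data. Besides boundedness and regularity, Player 1 must be able to push the state in every direction, with controls in a ball and a running cost convex in the control. Player 2's cost of moving the state between two points must be Lipschitz and satisfy the triangle inequality. The dimension and the horizon are arbitrary, and no form is imposed on the value functions or on the intervention set. As a consequence, the linear-quadratic game of \cite{SRZ}, with a bounded control interval, a nonzero control coefficient and unrestricted impulses, has $\eps$-equilibria on any bounded set of initial states, whatever its cost parameters.

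Third, we show that two features of this result are unavoidable. Without the Lipschitz condition on Player 2, a game in the class of \cite{SRZ} may have no $\eps$-equilibrium in feedback strategies, even if it is scalar and has smooth data (Theorem \ref{thm:non}, where the control interval is open). With all the hypotheses in force, an exact FNE may still fail to exist (Proposition \ref{prop:exact}).

Section \ref{sec:lit} discusses earlier work and Section \ref{sec:model} sets out the model. Section \ref{sec:FNE} contains the verification and existence theorems. Section \ref{sec:LQ} treats the linear-quadratic game, Section \ref{sec:ex} gives the two counterexamples, and Section \ref{sec:concl} concludes. The feedback of Player 1 is constructed in the Appendix.

\subsection{Literature review}\label{sec:lit}

The games studied here were introduced in \cite{SRZopen} with open-loop information. Sampled-data information is treated in \cite{SRBZ}, and feedback information in \cite{SRZlinear} for linear-state games and in \cite{SRZ} in general. The last paper is the closest to ours. Verification theorems for nonzero-sum stochastic games with impulses are given in \cite{Aid,Basei,Campi}, where equilibria are then found in particular models. Zero-sum games of impulse against continuous control have a viscosity theory \cite{Azimzadeh,ElAsri}, which relies on there being a single value function. We know of no earlier general existence theorem for exact or approximate FNE in the nonzero-sum class of \cite{SRZ}.

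Existence results in neighboring models use other solution concepts. For games without impulses, Averboukh \cite{Averboukh} builds equilibria valid for all initial positions in a compact set, using strategies that carry an auxiliary memory variable. Perninge \cite{Perninge} obtains $\eps$-equilibria of controller-stopper games from a given initial position.

Several of our tools have precedents. Theorem \ref{thm:verif} is a dynamic programming argument, and conditions stated along trajectories are also used in \cite{Averboukh}. Gluing local control laws in an order of priority is the idea behind the patchy feedbacks of Ancona and Bressan \cite{Ancona}. Bressan and Priuli \cite{Priuli} used it to obtain nearly optimal feedbacks for continuous costs. Here the terminal cost is an arbitrary bounded function, so targets must be hit exactly. Closed-loop trajectories must also be unique, because they determine the opponent's cost. Mixing with a strict subsolution is a standard device for QVIs (see, e.g., \cite{Ishii}). Finally, approximate subgame-perfect equilibria can fail to exist in infinite-horizon discrete games with discontinuous payoffs, in pure strategies \cite{Solan} and even in randomized ones \cite{Flesch}. Theorem \ref{thm:non} has a finite horizon and smooth data, and its logic resembles Yablo's paradox \cite{Yablo}.

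\section{Model}\label{sec:model}

We use the model of \cite{SRZ} and allow the data to depend on time. A \emph{position} is a point $p=(t,x)$ of $\Sigma=[0,T]\times\RR^n$. A \emph{control} of Player 1 is a right-continuous function with values in $\Omega_1\subset\RR^{m_1}$, with finitely many discontinuities, whose left limits (including the one at the final time) exist and lie in $\Omega_1$. A \emph{path} from $p$ is a control $u$ together with the solution of
\[
\dot x(s)=f(s,x(s),u(s)),\qquad x(t)=x.
\]
We write $p(s)=(s,x(s))$.

An impulse $\xi\in\Omega_2\subset\RR^{m_2}$ of Player 2 moves $p$ to $p^\xi=(t,x+g(p,\xi))$. An \emph{impulse control} is a finite sequence $(\tau_j,\xi_j)$ with $t\le\tau_1<\tau_2<\dots<T$. Player $i$ minimizes
\[
J_i=\int_t^T h_i(p(s),u(s))\,ds+\sum_j b_i(\tau_j,x(\tau_j^-),\xi_j)+s_i(x(T)).
\]

\begin{assumption}\label{as:basic}
The functions $f,h_1,h_2$ are bounded and Borel, and $f$ is Lipschitz in $x$, uniformly in $(t,u)$. The functions $b_1,s_1,s_2$ are bounded, and $b_2\ge\mu$ for a constant $\mu>0$.
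\end{assumption}

For Borel data, this is implied by Assumption 4 of \cite{SRZ}.

\section{Feedback Nash equilibrium}\label{sec:FNE}

\subsection{Strategies of the players}

\begin{definition}\label{def:strat}
A strategy of Player 1 is a map $\gamma:[0,T)\times\RR^n\to\Omega_1$ such that, from each position $p$, exactly one path satisfies $u(s)=\gamma(p(s))$ for all $s\in[t,T)$. We denote this closed-loop path by $X_p$.

A strategy $\delta$ of Player 2 consists of an intervention set $\I\subset[0,T)\times\RR^n$ and a map $\zeta:\I\to\Omega_2$. At $p\in\I$ she moves the position to $p^+:=p^{\zeta(p)}$, and in the continuation set $\CC=\Sigma\setminus\I$ she waits. We require that
\begin{enumerate}
\item[(a)] a path that meets $\I$ does so for a first time;
\item[(b)] $p^+\in\CC$ for all $p\in\I$;
\item[(c)] only finitely many impulses occur, from any position and against any strategy of Player 1.
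\end{enumerate}
\end{definition}

A pair $(\gamma,\delta)$ generates a unique \emph{play} from each $p$, with costs $J_i(p,\gamma,\delta)$. What remains of a play after one of its positions is the play from that position.

\begin{remark}\label{rem:dev}
Player 1 may use a control that depends only on time up to some date and any strategy afterwards. Against a given $\gamma$, Player 2 can realize any impulse control without null jumps by choosing a finite set $\I$, and null jumps only add to her cost. We do not impose on $\gamma$ and $\zeta$ the continuity properties mentioned in \cite[Section 3.1]{SRZ}. We require instead that plays be uniquely defined and have piecewise-continuous controls.
\end{remark}

\begin{definition}
Let $\eps\ge0$. The pair $(\gamma,\delta)$ is an $\eps$-FNE if, for all $p\in\Sigma$ and all strategies $\gamma',\delta'$,
\begin{equation}\label{eq:nash}
J_1(p,\gamma,\delta)\le J_1(p,\gamma',\delta)+\eps,\qquad
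J_2(p,\gamma,\delta)\le J_2(p,\gamma,\delta')+\eps.
\end{equation}
An FNE is a $0$-FNE.
\end{definition}

\subsection{Verification theorem}

Fix $(\gamma,\delta)$ and functions $V_1,V_2:\Sigma\to\RR$. For a path from $p=(t,x)$, let $\tau$ be its first time in $\I$, or $T$ if there is none, and put
\[
\Psi_i(s)=V_i(p(s))+\int_t^s h_i(p(r),u(r))\,dr.
\]
The integrated HJB inequalities of Player 1 are
\begin{subequations}\label{eq:H}
\begin{align}
&\Psi_1\text{ is nondecreasing on }[t,\tau]\text{ along every path},\label{eq:Ha}\\
&V_1(p)\le b_1(p,\zeta(p))+V_1(p^+)\quad\text{for }p\in\I,\label{eq:Hb}\\
&V_1(T,\cdot)\le s_1.\label{eq:Hc}
\end{align}
\end{subequations}
The integrated QVIs of Player 2 are
\begin{subequations}\label{eq:Q}
\begin{align}
&\Psi_2\text{ is nondecreasing on }[t,T]\text{ along every }X_p,\label{eq:Qa}\\
&V_2(p)\le b_2(p,\xi)+\overline V_2(p^\xi)\quad\text{for }t<T,\ \xi\in\Omega_2,\label{eq:Qb}\\
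&V_2(T,\cdot)\le s_2.\label{eq:Qc}
\end{align}
\end{subequations}
Here $\overline V_2(p)=\lim_{s\downarrow t}V_2(s,X_p(s))$. By \eqref{eq:Qa}, this limit exists and $\overline V_2\ge V_2$. It appears because two impulses cannot be simultaneous. The complementarity conditions are, for $i=1,2$,
\begin{equation}\label{eq:compl}
\begin{gathered}
\Psi_i\text{ is constant on }[t,\tau]\text{ along every }X_p,\\
V_i(p)=b_i(p,\zeta(p))+V_i(p^+)\ \text{ for }p\in\I,\qquad V_i(T,\cdot)=s_i.
\end{gathered}
\end{equation}

\begin{theorem}[Verification Theorem]\label{thm:verif}
Let Assumption \ref{as:basic} hold and let $\eps\ge0$. A strategy pair $(\gamma,\delta)$ is an $\eps$-FNE if and only if there are functions $V_1,V_2:\Sigma\to\RR$ that satisfy \eqref{eq:H}, \eqref{eq:Q} and
\begin{equation}\label{eq:gap}
J_i(\cdot,\gamma,\delta)\le V_i+\eps,\qquad i=1,2.
\end{equation}
It is an FNE if and only if \eqref{eq:H}, \eqref{eq:Q} and \eqref{eq:compl} have a solution, and then $V_i=J_i(\cdot,\gamma,\delta)$.
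\end{theorem}

\begin{proof}
Suppose that \eqref{eq:H} and \eqref{eq:Q} hold. In a play of $(\gamma',\delta)$, apply \eqref{eq:Ha} between impulses, \eqref{eq:Hb} at each impulse and \eqref{eq:Hc} at the end. Summing gives $V_1\le J_1(\cdot,\gamma',\delta)$. In a play of $(\gamma,\delta')$, each impulse is followed by a closed-loop arc of positive duration. By \eqref{eq:Qa}, the value of $\overline V_2$ at the start of this arc is at most the running cost on the arc plus the value of $V_2$ at its end. Adding \eqref{eq:Qa} on the initial arc, \eqref{eq:Qb} at each impulse and \eqref{eq:Qc} gives $V_2\le J_2(\cdot,\gamma,\delta')$. Hence \eqref{eq:gap} implies \eqref{eq:nash}.

Conversely, let $(\gamma,\delta)$ be an $\eps$-FNE and set
\[
V_1=\inf_{\gamma'}J_1(\cdot,\gamma',\delta),\qquad V_2=\inf_{\delta'}J_2(\cdot,\gamma,\delta').
\]
These functions are finite and satisfy \eqref{eq:gap}, and \eqref{eq:Hb}, \eqref{eq:Hc}, \eqref{eq:Qc} hold with equality. Player 1 can follow a path up to any time $s\le\tau$ and then play any strategy, which gives \eqref{eq:Ha}. Player 2 can wait until $s$ and then use any impulse control, which gives \eqref{eq:Qa}. She can also give the impulse $\xi$ first and then wait until $s>t$. Letting $s\downarrow t$ gives \eqref{eq:Qb}.

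Finally, summation along plays shows that \eqref{eq:compl} is equivalent to $V_i=J_i(\cdot,\gamma,\delta)$. This proves the last assertion.
\end{proof}

\begin{remark}
The proof of \cite[Theorem 1]{SRZ} integrates the HJB equation and the QVIs along trajectories, which yields \eqref{eq:H}--\eqref{eq:compl}. That theorem is therefore the sufficiency part of Theorem \ref{thm:verif}, with $\eps=0$, for functions to which the chain rule applies. Theorem \ref{thm:verif} needs neither continuity of $V_i$ nor uniqueness of the optimal impulse, and Player 2 need not intervene whenever she is indifferent.
\end{remark}

\subsection{Optimal control problem of Player 1}

\begin{assumption}\label{as:P1}
The set $\Omega_1$ is the open or the closed unit ball of $\RR^n$, and $f(p,u)=f_0(p)+B(p)u$. The maps $f_0$ and $B$ are of class $C^2$ and are bounded together with their first derivatives. The matrix $B$ is invertible and $B^{-1}$ is bounded. The cost $h_1$ is Lipschitz in $(p,u)$ and convex in $u$.
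\end{assumption}

An affine change of $u$ reduces any ellipsoid to the unit ball. For $n=1$, every bounded nondegenerate open or closed interval is therefore allowed.

The next proposition gives a nearly optimal memoryless feedback for a terminal cost with no regularity at all. Its error is quadratic in the length of the time interval and does not depend on the terminal cost. Both facts are needed in order to iterate it.

\begin{proposition}\label{prop:feedback}
Let Assumptions \ref{as:basic} and \ref{as:P1} hold. There is a constant $K_1$ with the following property. Let $0\le t'<t''\le T$ with $\ell=t''-t'\le1$, let $\phi:\RR^n\to\RR$ be any bounded function, and put
\[
W(p)=\inf\Big\{\int_t^{t''}h_1(p(s),u(s))\,ds+\phi(x(t''))\Big\},\qquad p\in[t',t'')\times\RR^n,
\]
where the infimum is over paths from $p$. Then there is a map $\gamma:[t',t'')\times\RR^n\to\Omega_1$ that has exactly one closed-loop path from each $p$ up to time $t''$, and this path costs at most $W(p)+K_1\ell^2$.
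\end{proposition}

\begin{proof}
The proof is given in Appendix \ref{app:feedback}.
\end{proof}

\subsection{Existence theorem}

Put $M(t)=\|s_2\|_\infty+(T-t)\|h_2\|_\infty$. Player 2 has no use for an impulse that costs more than $2M(0)$, so only cheaper impulses are restricted below.

\begin{assumption}\label{as:P2}
The function $s_2$ is Lipschitz. For some $\Lambda>2M(0)$, the transfer cost
\[
m(t,x,y)=\min\big\{\Lambda,\ \inf\{b_2(t,x,\xi):\xi\in\Omega_2,\ x+g(t,x,\xi)=y\}\big\}
\]
(with $\inf\emptyset=\infty$) has the following properties.
\begin{enumerate}
\item[(i)] $m(t,x,z)\le m(t,x,y)+m(t,y,z)$ for all $t,x,y,z$.
\item[(ii)] $m$ is Lipschitz in $(t,x,y)$. If $n=1$, it is enough that $m$ be Lipschitz on each of the sets $\{y>x\}$ and $\{y<x\}$.
\end{enumerate}
\end{assumption}

Condition (i) is the usual subadditivity of impulse costs. Condition (ii) says that an affordable impulse can be adjusted slightly at a slight extra cost. Both hold, with $\Lambda=2M(0)+\mu$, if $g=\xi$, $b_2=\mu+c|\xi|$ with $c>0$, and $\Omega_2$ contains the ball of radius $2M(0)/c$ about the origin. In particular, $\Omega_2$ may be bounded. No continuity is required of $h_2$, $b_1$ or $s_1$, and $b_1$ may have either sign.

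\begin{theorem}[Existence Theorem]\label{thm:exist}
Let Assumptions \ref{as:basic}--\ref{as:P2} hold. There are constants $K$ and $N_0$, depending only on the data, such that the game has a $(K/N)$-FNE for every integer $N\ge N_0$. In this equilibrium Player 2 intervenes only at multiples of $T/N$ or at the initial time of the subgame, whatever Player 1 does.
\end{theorem}

The deviations of Player 2 are not restricted to these dates.

\begin{proof}
Let $\ell=T/N\le1$, $t_k=k\ell$, $S_k=[t_k,t_{k+1})\times\RR^n$ and $F=\|f\|_\infty$. Constants in $O(\cdot)$ depend only on the data. Define
\[
\M V(t,x)=\inf_y\{m(t,x,y)+V(t,y)\}.
\]
By Assumption \ref{as:P2}(i),
\begin{equation}\label{eq:tri}
\M V(t,x)\le m(t,x,y)+\M V(t,y).
\end{equation}
We construct $\gamma$, $\delta$, $V_1$ and an auxiliary function $Y$ backward in time. We then obtain $V_2$ from $Y$ and apply Theorem \ref{thm:verif}.

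\emph{Step 1: terminal values.} Regard $s_2$ as a function at time $T$, and put $\hat s=\min\{s_2,\M s_2\}$ and $G=s_2-\hat s$. Then $|\hat s|\le M(T)$, and $\hat s\le\M\hat s$ by \eqref{eq:tri}. Moreover,
\[
G(x)=\sup_{w\ne0}\big[s_2(x)-s_2(x+w)-m(T,x,x+w)\big]^+ .
\]
Under either form of Assumption \ref{as:P2}(ii), the functions in this supremum have a common Lipschitz constant $L_G$. So $G$ and $\hat s$ are Lipschitz. Set $V_1(T,\cdot)=s_1$ and $Y(T,\cdot)=\hat s$.

\emph{Step 2: the recursion.} Suppose that $V_1(t_{k+1},\cdot)$ is bounded and that $|Y(t_{k+1},\cdot)|\le M(t_{k+1})$. On $S_k$, let $\gamma$ and $W$ be given by Proposition \ref{prop:feedback} with $\phi=V_1(t_{k+1},\cdot)$. Player 2's cost of waiting is
\[
U(p)=\int_t^{t_{k+1}}h_2\big(s,X_p(s),\gamma(s,X_p(s))\big)\,ds+Y(t_{k+1},X_p(t_{k+1})),
\]
and $|U(p)|\le M(t)$. We define $\delta$ and $Y$ on $S_k$ in two cases.

If $k=N-1$, put $Y=U$ and
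\[
\I\cap S_{N-1}=\{(t,x)\in S_{N-1}: G(x)+L_GF(T-t)\ge(L_GF+2)\ell\}.
\]
The function $G(x)+L_GF(T-t)$ is nonincreasing along paths. Hence no path enters this set from the rest of $S_{N-1}$. At a point $p=(t,x)$ of the set, $G(x)\ge2\ell$, so there is $y$ with
\[
m(T,x,y)+s_2(y)\le\M s_2(x)+\ell=\hat s(x)+\ell<s_2(x).
\]
Thus $y\ne x$ and $m(T,x,y)\le2M(0)$. For $N$ large it follows that $m(t,x,y)<\Lambda$. We can therefore choose $\zeta(p)$ with $p^+=(t,y)$ and
\begin{equation}\label{eq:last}
b_2(p,\zeta(p))+s_2(y)\le\hat s(x)+O(\ell).
\end{equation}
By \eqref{eq:tri}, $s_2(y)\le\M s_2(y)+\ell$. So $G(y)\le\ell$ and $p^+\notin\I$.

If $k\le N-2$, put
\[
\I\cap S_k=\{p=(t_k,x):U(p)>\M U(p)+\ell\}.
\]
At such a point there is $y$ with $m(t_k,x,y)+U(t_k,y)<\M U(p)+\ell<U(p)$. This forces $m(t_k,x,y)<2M(0)<\Lambda$. We can therefore choose $\zeta(p)$ so that
\begin{equation}\label{eq:jump}
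Y(p):=b_2(p,\zeta(p))+U(p^+)<\M U(p)+\ell .
\end{equation}
By \eqref{eq:tri}, the right side is at most $b_2(p,\zeta(p))+\M U(p^+)+\ell$, so $p^+\notin\I$. Elsewhere on $S_k$, put $Y=U$.

In both cases $-M(t)\le Y\le U$ on $S_k$. Put $V_1=W$ on $S_k\setminus\I$, and $V_1(p)=b_1(p,\zeta(p))+W(p^+)$ on $S_k\cap\I$. Then $V_1$ is bounded, and the recursion continues.

The resulting $\gamma$ is a strategy by Proposition \ref{prop:feedback}. A path that starts in $\CC$ can first meet $\I$ only at a date $t_k$, and a play has at most one impulse in each $S_k$. So $\delta$ is a strategy, and its intervention times are as stated.

\emph{Step 3: Player 1.} Conditions \eqref{eq:Hb} and \eqref{eq:Hc} hold with equality. On each interval $[t_k,t_{k+1}]$, condition \eqref{eq:Ha} is the dynamic programming inequality for $W$, because $V_1=W$ on $S_k\cap\CC$ and $V_1(t_{k+1},\cdot)$ is the terminal cost that defines $W$. Backward induction with Proposition \ref{prop:feedback} gives
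\[
J_1(\cdot,\gamma,\delta)\le V_1+NK_1\ell^2=V_1+K_1T\ell .
\]

\emph{Step 4: an impulse can be postponed to the next date.} We claim that
\begin{equation}\label{eq:defect}
Y\le\M Y+\eta\ \text{ on }\Sigma,\qquad\text{with }\eta=O(\ell).
\end{equation}
Let $d_k=\sup_x[Y-\M Y]^+(t_k,x)$. By Step 1, $d_N=0$. For $k\le N-2$ we have $Y\ge\min\{U,\M U\}$ at time $t_k$, so $\M Y\ge\M U$ at that time by \eqref{eq:tri}. Also $Y\le\M U+\ell$ at time $t_k$, by \eqref{eq:jump} and the definition of $\I$. Hence $d_k\le\ell$, and these errors do not accumulate.

Now let $k\le N-1$, let $(t,x),(t,y)\in S_k$, and let $x',y'$ be the states of their closed-loop paths at time $t_{k+1}$. If $x'=y'$, then $U(t,x)\le U(t,y)+O(\ell)$. Otherwise the two paths do not meet, by uniqueness, and for $n=1$ they keep their order. Since $|x'-x|,|y'-y|\le F\ell$, Assumption \ref{as:P2}(ii) gives
\begin{align*}
U(t,x)&\le Y(t_{k+1},x')+O(\ell)\\
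&\le m(t_{k+1},x',y')+Y(t_{k+1},y')+d_{k+1}+O(\ell)\\
&\le m(t,x,y)+U(t,y)+d_{k+1}+O(\ell).
\end{align*}
Thus $U\le\M U+d_{k+1}+O(\ell)$ on $S_k$. Taking $k=N-1$ gives $d_{N-1}=O(\ell)$. Since $Y=U$ at all times $t<T$ other than $t_0,\dots,t_{N-2}$, the claim follows.

\emph{Step 5: Player 2.} The function $Y$ satisfies \eqref{eq:Qa}. Indeed, along $X_p$ the sum of $Y$ and the accumulated running cost is constant on each $(t_k,t_{k+1}]$, and it is no larger at $t_k$ because $Y\le U$. Next we check that
\begin{equation}\label{eq:JY}
J_2(p,\gamma,\delta)\le Y(p)+O(\ell)\qquad\text{for }t<T.
\end{equation}
On $S_{N-1}$ we have $Y(p)=\hat s(x)+O(\ell)$. If $p\in S_{N-1}\cap\CC$, no impulse occurs and $G(x)=O(\ell)$, so $J_2=\hat s(x)+O(\ell)$. If $p\in S_{N-1}\cap\I$, exactly one impulse occurs and \eqref{eq:last} applies. By construction, $J_2-Y$ is constant along a play until the play arrives in $S_{N-1}$. This proves \eqref{eq:JY}.

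For $N$ large, $\theta=\eta/\mu\le1$. Define
\[
V_2(p)=(1-\theta)Y(p)-\theta M(t)\quad(t<T),\qquad V_2(T,\cdot)=s_2.
\]
Both $Y$ and $-M(t)$ satisfy \eqref{eq:Qa}, and both are at most $s_2$ at time $T$. Hence $V_2$ satisfies \eqref{eq:Qa} and \eqref{eq:Qc}. By \eqref{eq:defect}, for $t<T$ and every $\xi$,
\[
V_2(p)-V_2(p^\xi)\le(1-\theta)(b_2(p,\xi)+\eta)\le b_2(p,\xi)-\theta\mu+\eta=b_2(p,\xi).
\]
This gives \eqref{eq:Qb}. Finally, $Y-V_2\le2\theta M(0)=O(\ell)$. Together with \eqref{eq:JY} and Step 3, this yields \eqref{eq:gap} with $\eps=O(\ell)$. Theorem \ref{thm:verif} completes the proof.
\end{proof}

\section{The scalar linear-quadratic game}\label{sec:LQ}

The game of \cite[Section 4]{SRZ} has dynamics $\dot x=ax+bu$, jumps $x\mapsto x+\xi$, and costs
\begin{subequations}\label{eq:LQ}
\begin{align}
J_1&=\int_t^T\tfrac12\big(w_1(x-\rho_1)^2+r_1u^2\big)ds+\sum_jz_1|\xi_j|+\tfrac12\bar s_1(x(T)-\rho_1)^2,\\
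J_2&=\int_t^T\tfrac12w_2(x-\rho_2)^2ds+\sum_jH(\xi_j)+\tfrac12\bar s_2(x(T)-\rho_2)^2.
\end{align}
\end{subequations}
Here $H(\xi)=C+c\xi$ for $\xi>0$, $H(\xi)=D-d\xi$ for $\xi<0$, and $H(0)=\min\{C,D\}$. The constants $w_i,\bar s_i,r_1,z_1,C,D,c,d$ are positive. The analysis in \cite{SRZ} assumes a threshold policy, piecewise quadratic value functions and several inequalities on the parameters. The next result assumes none of these.

\begin{corollary}\label{cor:LQ}
Let $b\neq0$, let $\Omega_1$ be a bounded nondegenerate interval, open or closed, and let $\Omega_2=\RR$. For all values of the other parameters and all $R,\eps>0$, the game \eqref{eq:LQ} has a strategy pair that satisfies \eqref{eq:nash} at every position with $|x|\le R$.
\end{corollary}

\begin{proof}
Define the game \emph{truncated at $R'$} as follows. In the running and terminal costs, replace $x$ by its projection on $[-R',R']$. Replace $z_1|\xi|$ by $z_1\min\{|\xi|,R'\}$. The dynamics, and hence the strategies, are unchanged.

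In the variable $y=e^{-at}x$ we have $\dot y=e^{-at}bu$ and $m(t,y,y')=\min\{\Lambda,H(e^{at}(y'-y))\}$. The function $H$ is subadditive, and it is Lipschitz on each open half-line. So, after an affine change of $u$, the truncated game satisfies Assumptions \ref{as:basic}--\ref{as:P2}. We may suppose that $\eps\le1$. Take an $\eps$-FNE of the truncated game.

Consider plays that start with $|x|\le R$, and write $Z=\sum_j|\xi_j|$. The constants below do not depend on $R'$. By Gronwall's inequality, $|x(s)|\le K_0(1+Z)$. Player 2 can refrain from intervening, so her equilibrium cost is bounded by a constant. Since $J_2\ge\min\{c,d\}Z$, the equilibrium value of $Z$ is bounded too, and hence so is the equilibrium cost of Player 1. Let $\bar J$ bound both costs, and put
\[
Z_0=\bar J/\min\{c,d,z_1\},\qquad R'=\max\{Z_0,K_0(1+Z_0)\}.
\]
Plays with $Z\le Z_0$, which include the equilibrium plays, have the same costs in both games. A play with $Z>Z_0$ costs each player more than $\bar J$ in the game \eqref{eq:LQ}. Hence \eqref{eq:nash} holds in that game.
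\end{proof}

\begin{remark}
Condition \eqref{eq:Ha} includes the entry time $\tau$, so it must be checked whenever $V_1$ jumps at a threshold. For the parameters in Table 1 of \cite{SRZ}, the upper threshold proposed there tends to $8+\sqrt{10}$ as $t\to T$, and the return point tends to $8$. When the state reaches the threshold from below, the proposed $V_1$ falls by an amount that tends to
\[
\tfrac12(5.5+\sqrt{10})^2-\tfrac12(5.5)^2-2\sqrt{10}=5+\tfrac72\sqrt{10}.
\]
If $\Omega_1$ is large enough for Player 1 to overtake the threshold near $T$, then \eqref{eq:Ha} fails. In that case the proposed $V_1$ is not her cost in an FNE with this threshold policy.
\end{remark}

\section{Examples of nonexistence}\label{sec:ex}

\subsection{A game without approximate equilibria}

Let $n=1$, $T=5$ and $\Omega_1=(-1,1)$, and let $\Omega_2$ be a single point. Take
\begin{equation}\label{eq:reset}
f=u,\quad g=-x,\quad h_1=1+u,\quad h_2=-(1+u),\quad b_1=-11,\quad b_2=1,\quad s_1=0.
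\end{equation}
Let $s_2:\RR\to[0,2]$ be smooth, with $s_2=0$ on $(-\infty,3]$ and $s_2=2$ on $[4,\infty)$.

An impulse resets the state to $0$ and pays Player 1 a subsidy. Player 2 benefits from the effort $1+u$ that Player 1 spends in pursuit of a subsidy. She is therefore willing to pay for an early reset if it makes such a pursuit possible, and Player 1 would like to provoke this early reset as well.

\begin{theorem}\label{thm:non}
The game \eqref{eq:reset} has no $\frac14$-FNE. The same is true if $g$ is replaced by a smooth compactly supported function equal to $-x$ on $[-5,5]$.
\end{theorem}

The game \eqref{eq:reset} satisfies every hypothesis of Theorem \ref{thm:exist} except Assumption \ref{as:P2}(ii), since $m(t,x,y)$ equals $1$ for $y=0$ and $\Lambda$ otherwise. The modified game has smooth data and bounded convex control sets, and it satisfies Assumption 4 of \cite{SRZ}.

\begin{proof}
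We use only positions with $|x|\le t$. This set is invariant under paths and resets, and the two games agree on it. Suppose that $(\gamma,\delta)$ is a $\frac14$-FNE. A play with $k$ impulses and effort $e=\int(1+u)\,ds\in[0,10]$ has costs
\[
J_1=e-11k,\qquad J_2=k-e+s_2(x(T)).
\]
Let $k(p)$ and $e(p)$ refer to the equilibrium play from $p$. We use three facts.
\begin{enumerate}
\item[(A)] No deviation of Player 1 from $p$ produces more than $k(p)$ impulses, since it would save her at least $1$. In particular, if a path leads from $p$ to $q$ and $k(q)\ge1$, then $k(p)\ge1$. Indeed, she can use the control of that path and then revert to $\gamma$. Either an impulse occurs on the way, or she arrives at $q$.
\item[(B)] If $k(p)=0$, then $e(p)\le\frac14$, because a constant control near $-1$ makes her effort arbitrarily small. In this case $J_2(p,\gamma,\delta)\ge s_2(x(T))-\frac14\ge-\frac14$.
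\item[(C)] Along a path, the effort is at least twice the increase of the state, because $1+u\ge2u$.
\end{enumerate}

\emph{Step 1: the last impulse of an equilibrium play occurs at a state $x>2$.} Suppose that it occurs at $p=(t,x)$. Then $k(t,0)=0$, so $J_2(p,\gamma,\delta)\ge\frac34$ by (B). If Player 2 never intervenes from $p$, let $e'$ be the resulting effort and $x'$ the final state. By \eqref{eq:nash}, $s_2(x')-e'\ge\frac12$. So $x'>3$ and $e'\le\frac32$. By (C), $x\ge x'-e'/2>2$.

Now put $\D=\{t:k(t,0)=1\}$.

\emph{Step 2: if $s\in\D$, then $k(s,x)\ge1$ for all $x$.} By Step 1 and (C), the play from $(s,0)$ has effort at least $4$, and its impulse occurs strictly after $s$. By (B) and (C), its final state is at most $\frac18$. So it costs Player 2 at most $-3$. From $(s,x)$ with $x\ne0$, she can reset at once and then copy this play, at a total cost of at most $-2$. By (B), this excludes $k(s,x)=0$.

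\emph{Step 3: $\D$ is nonempty.} The control $u=0.9$ leads from $(0,0)$ to $q=(4.8,4.32)$. If $k(q)=0$, the final state from $q$ exceeds $4$, and Player 2 pays at least $\frac74$. An immediate reset with no further impulse costs her at most $1$. So $k(q)\ge1$, and $k(0,0)\ge1$ by (A).

Whenever $k(t,0)\ge1$, the set $\D$ contains either $t$ or the time of the penultimate impulse of the play from $(t,0)$. Hence $\D\ne\emptyset$ and, with $t^*=\sup\D$,
\begin{equation}\label{eq:after}
k(t,0)=0\qquad\text{for }t>t^*.
\end{equation}

\emph{Step 4: $t^*\in\D$ is impossible.} If $t^*\in\D$, then by Step 1 the play from $(t^*,0)$ follows a path $\bar x$ without impulses on $[t^*,t^*+1]$. It arrives at a position $q$ with $k(q)=1$. Its control satisfies $\sup|u|<1$. So, for small $\theta>0$,
\[
x(s)=\bar x(s)-\frac{t^*+1-s}{1-\theta}\,\bar x(t^*+\theta)
\]
is a path from $(t^*+\theta,0)$ to $q$. By (A), $k(t^*+\theta,0)\ge1$, contrary to \eqref{eq:after}.

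\emph{Step 5: $t^*\notin\D$ is impossible.} If $t^*\notin\D$, there are $t<s$ in $\D$ with $s+(s-t)/2>t^*$. Let $q=(s,-(s-t)/2)$. By Step 2, $k(q)\ge1$. If $k(q)=1$, then by Step 1 the play from $q$ crosses $0$ before its only impulse. The crossing time belongs to $\D$ and is at least $s+(s-t)/2>t^*$, which is impossible. Hence $k(q)\ge2$.

From $(t,0)$, let Player 1 use $u=-\frac12$ on $[t,s)$ and $\gamma$ afterwards. If an impulse occurs before $s$, another one follows by Step 2. If none does, she arrives at $q$ and at least two impulses follow. Both cases contradict (A), because $k(t,0)=1$.

Steps 4 and 5 together give a contradiction.
\end{proof}

\begin{remark}
The proof uses only the simple deviations of Remark \ref{rem:dev}. It does not use condition (a) of Definition \ref{def:strat}. It therefore also applies when impulse instants are defined as infima of entry times, provided that they are distinct and finite in number in every play.
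\end{remark}

\subsection{A linear-quadratic game without exact equilibria}

The second obstruction is simpler. Player 2 may wish to act as late as possible, and there is no last instant at which she may act.

\begin{proposition}\label{prop:exact}
In the game \eqref{eq:LQ}, let $\Omega_1=[-1,1]$, $\Omega_2=\RR$, $a=-1$, $0<|b|\le\frac1{10}$, $0<w_2\le\frac1{1000}$, $\rho_2=0$ and $C=D=c=d=\bar s_2=1$. Then there is no FNE, whatever the horizon and the cost parameters of Player 1. The same holds for the game truncated at $R'=22$. In particular, Assumptions \ref{as:basic}--\ref{as:P2} do not imply the existence of an exact FNE.
\end{proposition}

\begin{proof}
Suppose that an FNE exists, and consider its play from $(T-\theta,10)$ for small $\theta>0$. Let this play have $k$ impulses of total size $Z$. A single immediate jump to $0$ costs Player 2 less than $12$, so $k+Z<12$. Between impulses, $|x|$ decreases whenever it exceeds $\frac1{10}$. Hence $|x|<22$ throughout, and the truncation does not affect her cost.

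Her terminal cost is less than $12$, so $|x(T)|<5$. For small $\theta$ the drift moves the state by less than $1$. Thus $Z>4$ and $k<8$, and some impulse has size greater than $\frac12$.

Let Player 2 omit this impulse, wait for a short time $\sigma$, and then jump onto the equilibrium trajectory. She keeps her other impulses, so the rest of the play is unchanged. While she waits, the distance $\Delta$ between the two trajectories satisfies
\[
\dot\Delta\le-\Delta+2|b|<-0.3 .
\]
Her impulse cost therefore falls by more than $0.3\sigma$. Her running cost rises by at most $\frac12w_2\,22^2\sigma<0.25\sigma$. The deviation is profitable, which is a contradiction.
\end{proof}

\section{Conclusions}\label{sec:concl}

We characterized exact and approximate FNE of games with one continuous controller and one impulse controller by an integrated HJB--QVI system. Under Assumptions \ref{as:basic}--\ref{as:P2}, we solved this system to any accuracy and obtained pure memoryless $\eps$-equilibria of all subgames at once. These assumptions do not guarantee an exact FNE, and the general assumptions of \cite{SRZ} do not guarantee even an approximate one.

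Two questions remain open here. Assumption \ref{as:P1} is used only in Proposition \ref{prop:feedback}, and we do not know how far that proposition extends to underactuated systems. The proof of Theorem \ref{thm:non} uses an open control interval and impulses that benefit Player 1. We have not settled whether a similar example exists with compact $\Omega_1$ or with $b_1\ge0$.

\appendix
\section{Appendix}
\subsection{Proof of Proposition \ref{prop:feedback}}\label{app:feedback}

Shift time so that the interval is $[0,\ell)$, and let $S=[0,\ell)\times\RR^n$. Topological notions are relative to $S$. Constants in $O(\cdot)$ depend only on $f$ and $h_1$.

\medskip
\emph{Step 1: controls of least amplitude.} Suppose that a path joins $p=(t,x)\in S$ to $(\ell,y)$. Let $\lambda\le1$ be the least $L^\infty$ norm of a measurable control that joins these two positions. The minimum is attained by weak-$*$ compactness, since $f$ is affine in $u$.

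Let $v$ be a minimizer and suppose that $\lambda>0$. Write $v=\lambda w$ with $|w|\le1$, and regard $\lambda$ as a constant state variable with free endpoints and terminal cost $\lambda^2$. The Pontryagin maximum principle \cite[Chapter 6]{Vinter} gives multipliers $(\psi,\psi_\lambda,\psi_0)$, not all zero, such that
\[
\dot\psi=-(\partial_xf)^{\top}\psi,\qquad \dot\psi_\lambda=-\psi^{\top}Bw,\qquad
\psi_\lambda(t)=0,\qquad\psi_\lambda(\ell)=-2\psi_0\lambda,
\]
and such that $w(s)$ maximizes $\psi^\top Bw$ over the closed unit ball for almost every $s$. If $\psi$ vanished at one time, all the multipliers would vanish. Hence
\begin{equation}\label{eq:pmp}
v=\lambda\,\frac{B^{\top}\psi}{|B^{\top}\psi|}\quad\text{almost everywhere.}
\end{equation}
By Assumption \ref{as:P1}, the derivative of $B^\top\psi$ is $O(|B^\top\psi|)$. So every minimizer agrees almost everywhere with an $L$-Lipschitz function, where $L$ depends only on $f$. This is also true when $\lambda=0$.

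For $\lambda=1$, substituting \eqref{eq:pmp} gives a locally Lipschitz differential equation for $(x,\psi)$ on $\{\psi\neq0\}$. It is invariant under positive scaling of $\psi$, and $v(t)$ determines $\psi(t)$ up to such a scaling. Hence a minimizing path with $\lambda=1$ is determined by $p$ and its initial control.

\medskip
\emph{Step 2: nearly constant controls are nearly optimal.} Take two paths from $p$, with controls $u$ and $v$, whose endpoints at time $\ell$ are within $\ell^2$ of each other. Suppose that $v$ has oscillation $O(\ell)$. Let $\bar u,\bar v$ be the time averages of the controls. The first path ends at $x+(\ell-t)f(p,\bar u)+O(\ell^2)$, and similarly for the second. Since $B^{-1}$ is bounded, $(\ell-t)|\bar u-\bar v|=O(\ell^2)$. The Lipschitz continuity of $h_1$ and Jensen's inequality give
\begin{equation}\label{eq:jensen}
(\ell-t)h_1(p,v(t))\le(\ell-t)h_1(p,\bar u)+O(\ell^2)\le\int_t^\ell h_1(p(s),u(s))\,ds+O(\ell^2),
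\end{equation}
where $p(s)$ is the first path.

\medskip
\emph{Step 3: patches.} Partition $\RR^n$ into a locally finite family of \emph{cells} $E$, each of diameter at most $\ell^2$, such that $\ell^2\lceil\phi/\ell^2\rceil$ has a constant value $\nu_E$ on $E$. This is possible because $\phi$ is bounded, and only finitely many values $\nu_E$ occur. Let $Q$ be the finite set of multiples of $\ell$ of modulus at most $\|h_1\|_\infty+\ell$.

Let $P_E\subset S$ be the set of positions from which some path ends in $E$ at time $\ell$. Let $O_E\subset P_E$ be the set from which this can be done with $\sup|u|<1$. If $\Omega_1$ is open, then $O_E=P_E$.

A \emph{patch} for $E$ is a set $\Pi\subset P_E$, together with a law $\kappa:\Pi\to\Omega_1$ and a rate $q\in Q$, such that
\begin{enumerate}
\item[(P1)] from each $p\in\Pi$ there is a path that stays in $\Pi$ on $[t,\ell)$, satisfies $u(s)=\kappa(p(s))$ and $h_1(p(s),u(s))\le q$, and ends in $E$.
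\end{enumerate}
The \emph{budget} of the patch is the affine function $A(s)=\nu_E+q(\ell-s)$. We cover $P_E$ by countably many patches of two kinds.

\emph{Tubes.} Let $p=(t,x)\in O_E$. By Step 1, some path $\bar x$ from $p$ to $E$ has an $L$-Lipschitz control $v$ with $\sup|v|<1$. Extend it back to time $0$ with the constant control $v(t)$. For $0<r\le\ell$, put
\[
\Pi=\{(s,z)\in S:\ s\ge t-r,\ |z-\bar x(s)|\le r(\ell-s)\},
\]
and define $\kappa$ on $\Pi$ by
\begin{equation}\label{eq:tube}
f(s,z,\kappa(s,z))=\dot{\bar x}(s)-2\,\frac{z-\bar x(s)}{\ell-s}.
\end{equation}
Then $|\kappa(s,z)-v(s)|=O(r)$. We take $r$ so small that $\sup_\Pi|\kappa|<1$. Under this law, $z-\bar x(s)$ is proportional to $(\ell-s)^2$. So the path stays in $\Pi$, has a control that is continuous up to time $\ell$, and ends at $\bar x(\ell)\in E$.

Let $q$ be the least element of $Q$ that bounds $h_1(\cdot,\kappa)$ from above on $\Pi$. Then (P1) holds. The diameter of $\Pi$ and the oscillation of $\kappa$ are $O(\ell)$, so
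\begin{equation}\label{eq:rate}
q\le h_1(p',\kappa(p'))+O(\ell)\qquad\text{for all }p'\in\Pi.
\end{equation}

The tube $\Pi$ is a closed neighborhood of $p$ contained in $O_E$. Hence $O_E$ is open. We also have the following property:
\begin{equation}\label{eq:past}
\text{a path that meets $P_E$ starts in $P_E$, and a path that meets $O_E$ starts in $O_E$.}
\end{equation}
The first part follows by concatenation. For the second, multiply the control by a factor slightly below $1$. The new path still meets the open set $O_E$, and we concatenate again.

Exhaust $O_E$ by compact sets, each contained in the interior of the next. Cover the $i$th compact shell by finitely many tubes centered in it, with $r\le1/i$. This gives tubes $\Pi_j$ that cover $O_E$, whose radii tend to $0$ and whose centers $p_j$ have no accumulation point in $O_E$.

This family is locally finite in $O_E$. Otherwise, along a subsequence, points of $\Pi_j$ converge to some $(s,z)\in O_E$. Along a further subsequence, $p_j$ converges to a position $p\in S$ whose time is at most $s$. The central path of $\Pi_j$ passes within $o(1)$ of both $p$ and $(s,z)$. By Gronwall's inequality, its control, used from $p$, leads to within $o(1)$ of $(s,z)$, and hence into $O_E$ for large $j$. By \eqref{eq:past}, $p\in O_E$, which is a contradiction.

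\emph{Boundary patches.} These occur only when $\Omega_1$ is closed. Put $N_E=P_E\setminus O_E$, and call a path from a point of $N_E$ to $E$ a \emph{ray}. By \eqref{eq:past}, a ray stays in $N_E$. It is a minimizer in Step 1 with $\lambda=1$, since $\lambda<1$ would put its starting point in $O_E$. Its control is therefore $L$-Lipschitz and of norm $1$, and the ray is determined by its initial position and control. By concatenation,
\begin{equation}\label{eq:ray}
\text{a path from $p\in N_E$ that meets $P_E$ at a time $s>t$ agrees with a ray on $[t,s)$.}
\end{equation}
Likewise, from any point of a ray other than its initial point, the only ray to $E$ is the remainder of that ray. A second one would give, by concatenation, two rays with the same initial position and control.

For $q\in Q$, let $N_{E,q}$ be the set of points of $N_E$ that have a ray to $E$ along which $h_1\le q$. At each such point choose one of these rays, and let $\kappa$ be its initial control. By the uniqueness just noted, the chosen ray obeys $\kappa$ at all its points. So $N_{E,q}$ satisfies (P1).

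\medskip
\emph{Step 4: properties of the family of all patches.} The family is countable, and it has two further properties.
\begin{enumerate}
\item[(P2)] Each $p\in S$ lies in a patch with $A(t)\le W(p)+O(\ell^2)$.
\item[(P3)] On a sufficiently short initial interval, any given path from $p$ meets only finitely many patches, and all of them contain $p$.
\end{enumerate}

For (P2), take a path from $p$ of cost at most $W(p)+\ell^2$. Let $y$ be its endpoint and $E$ the cell of $y$, so that $\nu_E\le\phi(y)+\ell^2$. If $p\in O_E$, take a tube for $E$ that contains $p$, and combine \eqref{eq:rate} with \eqref{eq:jensen}. If $p\in N_E$, take a ray from $p$, with control $v$, and the least $q\in Q$ that bounds $h_1$ along it. Then $p\in N_{E,q}$ and $q\le h_1(p,v(t))+O(\ell)$, so \eqref{eq:jensen} applies again.

For (P3), note that $p\in P_E$ for only finitely many cells, because $f$ is bounded. By \eqref{eq:past}, the path meets no patch of any other cell. If $p\in O_E$, the path stays in $O_E$ for a while, and there the tubes for $E$ are closed and locally finite. If $p\in N_E$, the path meets no tube for $E$, by \eqref{eq:past}. Suppose that it meets one of the finitely many sets $N_{E,q}$ at times $s_j\downarrow t$. By \eqref{eq:ray}, it begins as a ray. For large $j$, the remainder of this ray from time $s_j$ is the only ray from $p(s_j)$, so $h_1\le q$ along it. By continuity, $h_1\le q$ along the whole ray, and $p\in N_{E,q}$. This proves (P3).

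\medskip
\emph{Step 5: the feedback.} Only finitely many distinct budgets occur. Split $[0,\ell)$ into finitely many intervals, closed on the left and open on the right, in whose interiors no two distinct budgets cross. On each interval, order the patches by their budgets at its midpoint, and break ties by a fixed enumeration. This is a well-ordering. Let $\gamma(p)$ be the value at $p$ of the law of the first patch that contains $p$. The budget of that patch at time $t$ equals
\[
A_*(p):=\min\{A(t):A\text{ is the budget of a patch containing }p\}.
\]

\emph{Existence and cost of a closed-loop path.} From $p$, follow the path (P1) of the first patch $\Pi$ that contains $p$. Let $\sigma$ be the infimum of the times in the current interval at which this path lies in an earlier patch. If there is no such time, let $\sigma$ be the right end of the interval. In the former case, (P3) at $p(\sigma)$ shows that $p(\sigma)$ itself lies in an earlier patch. So $\sigma>t$ in both cases, and the path obeys $\gamma$ on $[t,\sigma)$.

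Restart from $p(\sigma)$. A decreasing sequence in a well-ordered set is finite, so there are finitely many restarts in each interval. We obtain a closed-loop path up to time $\ell$ with a piecewise-continuous control. On each piece,
\[
\int_t^\sigma h_1\,ds\le q(\sigma-t)=A_*(p)-A(\sigma).
\]
If $\sigma<\ell$, then $p(\sigma)\in\Pi$, so $A(\sigma)\ge A_*(p(\sigma))$. If $\sigma=\ell$, then $A(\sigma)=\nu_E\ge\phi(x(\ell))$. Summing over the pieces shows that the total cost is at most $A_*(p)$. By (P2), this is at most $W(p)+K_1\ell^2$.

\emph{Uniqueness.} It is enough to show that any closed-loop path from any $p$ agrees with the one just constructed for a short time. Both have the initial control $\gamma(p)$.

Suppose that the first patch at $p$ is a tube. If $|x-\bar x(t)|<r(\ell-t)$, the path stays in the tube for a while by continuity. If equality holds, then by \eqref{eq:tube} and the right continuity of the control, the right derivative of $|x(s)-\bar x(s)|$ at $t$ is $-2r$. The radius of the tube has derivative $-r$, so the path again stays in the tube for a while. By (P3), it meets no earlier patch for a short time. It therefore solves the linear equation given by \eqref{eq:tube}, whose solution is unique.

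Suppose that the first patch at $p$ is a boundary patch. Then $|\gamma(p)|=1$, so $|u(s)|\to1$ as $s\downarrow t$. The path initially meets only finitely many tubes, and each has $\sup|\kappa|<1$. So, at times $s$ slightly greater than $t$, its first patch is a boundary patch, which contains $p$ by (P3). By \eqref{eq:ray}, the path begins as a ray with initial control $\gamma(p)$. By Step 1 there is only one such ray, whatever its cell. This completes the proof. \qed

\begin{thebibliography}{99}

\bibitem{SRZ} U. Sadana, P. V. Reddy and G. Zaccour, Feedback Nash equilibria in differential games with impulse control, \emph{IEEE Trans. Automat. Control} 68 (2023), 4523--4538. Numbering and formulas refer to arXiv:2106.10706 (June 2021).

\bibitem{SRZopen} U. Sadana, P. V. Reddy and G. Zaccour, Nash equilibria in nonzero-sum differential games with impulse control, \emph{European J. Oper. Res.} 295 (2021).

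\bibitem{SRBZ} U. Sadana, P. V. Reddy, T. Ba\c{s}ar and G. Zaccour, Sampled-data Nash equilibria in differential games with impulse controls, \emph{J. Optim. Theory Appl.} 190 (2021).

\bibitem{SRZlinear} U. Sadana, P. V. Reddy and G. Zaccour, Open-loop and feedback Nash equilibrium in scalar linear-state differential games with impulse control, arXiv:2003.05348.

\bibitem{Aid} R. A\"id, M. Basei, G. Callegaro, L. Campi and T. Vargiolu, Nonzero-sum stochastic differential games with impulse controls: a verification theorem with applications, \emph{Math. Oper. Res.} 45 (2020).

\bibitem{Basei} M. Basei, H. Cao and X. Guo, Nonzero-sum stochastic games and mean-field games with impulse controls, arXiv:1901.08085.

\bibitem{Campi} L. Campi and D. De Santis, Nonzero-sum stochastic differential games between an impulse controller and a stopper, \emph{J. Optim. Theory Appl.} 186 (2020).

\bibitem{Azimzadeh} P. Azimzadeh, A zero-sum stochastic differential game with impulses, precommitment, and unrestricted cost functions, \emph{Appl. Math. Optim.} 79 (2019).

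\bibitem{ElAsri} B. El Asri and H. Lalioui, Continuous and impulse controls differential game in finite horizon with Nash-equilibrium and application, arXiv:2208.01423.

\bibitem{Averboukh} Y. Averboukh, Universal Nash equilibrium strategies for differential games, arXiv:1306.2297.

\bibitem{Perninge} M. Perninge, Feedback stopping rules in path-dependent controller-stopper games, arXiv:2607.22882.

\bibitem{Ancona} F. Ancona and A. Bressan, Patchy vector fields and asymptotic stabilization, \emph{ESAIM Control Optim. Calc. Var.} 4 (1999), 445--471.

\bibitem{Priuli} A. Bressan and F. S. Priuli, Nearly optimal patchy feedbacks for minimization problems with free terminal time, arXiv:0708.3897.

\bibitem{Ishii} K. Ishii, Viscosity solutions of nonlinear second order elliptic PDEs associated with impulse control problems, \emph{Funkcial. Ekvac.} 36 (1993), 123--141.

\bibitem{Solan} E. Solan and N. Vieille, Deterministic multi-player Dynkin games, \emph{J. Math. Econom.} 39 (2003), 911--929.

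\bibitem{Flesch} J. Flesch, J. Kuipers, A. Mashiah-Yaakovi, G. Schoenmakers, E. Shmaya, E. Solan and K. Vrieze, Non-existence of subgame-perfect $\eps$-equilibrium in perfect information games with infinite horizon, \emph{Internat. J. Game Theory} 43 (2014), 945--951.

\bibitem{Yablo} S. Yablo, Paradox without self-reference, \emph{Analysis} 53 (1993), 251--252.

\bibitem{Vinter} R. Vinter, \emph{Optimal Control}, Birkh\"auser, Boston, 2000.

\end{thebibliography}
\end{document}
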